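# The Independence Number Governs Incentive-Aware Learning under Arbitrary, Unknown Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification of strategic agents by a learner who has no hypothesis class and does not know which misreports are possible. The reporting structure need not be transitive and may vary from agent to agent. In each training round, the learner posts a randomized classifier and sees the true feature, label and best response of one fresh iid agent, whose available reports are costless. We give a polynomial-time algorithm whose expected loss after $T$ rounds is within $\tilde O(\sqrt{\alpha/T})$ of every classifier that is incentive compatible on the population. Here $\alpha$ is the independence number of the reporting structure. For every fixed structure, this rate is optimal up to logarithmic factors, even for learners who know the structure. The algorithm also competes with every other classifier, at rate $\tilde O((\alpha/T)^{1/4})$, once that classifier is charged for the positive agents who must misreport to be accepted. This charge cannot be reduced. With deterministic classifiers and arbitrary tie-breaking, polynomially many rounds still suffice, but for agent-specific structures the rate $T^{-1/2}$ is unattainable.

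## 1. Introduction

Suppose a lender must decide which applications to approve. Applicants can dress up their files, but only so far. One applicant may be able to imitate a second, and the second a third, while the first cannot imitate the third. What an applicant can get away with also depends on resources that the lender never sees. The lender knows neither what a good approval rule looks like nor who can imitate whom. It can only announce rules and watch new applicants respond. Can it learn anything?

Zhang & Conitzer (2021) found that the first kind of ignorance can be overcome. Incentive compatibility regularizes: the best incentive-compatible classifier can be learned without a hypothesis class, at a cost determined by the reporting structure alone. Their learner, however, is given that structure. Later work on unknown structures assumes a hypothesis class again, and usually a class of candidate structures too. We show that a learner can do without all of these at once.

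**Our results.** Let $\alpha$ be the largest number of features none of which can report another. Let $\sigma(f)$ be the probability that an agent is positive and is accepted by the classifier $f$ only through a misreport. Our algorithm posts randomized classifiers and observes each training agent's true feature, label and best response. Its only input is the number of rounds $T$. For every population and every $f$, its output $h$ satisfies

$$\mathbb E[\text{loss of }h]\le \text{loss of }f+\sigma(f)+\tilde O\Big(\sqrt{\alpha/T}+\sqrt{\sigma(f)}\,(\alpha/T)^{1/4}\Big).$$

This is Theorem 1. It assumes no transitivity, degree bound or geometry. It also holds when each agent has her own set of possible reports.

If no agent in the population gains by misreporting under $f$, then $\sigma(f)=0$, and $\tilde O(\alpha/\varepsilon^2)$ rounds suffice for excess loss $\varepsilon$. Against this benchmark, $\Omega(\alpha/\varepsilon^2)$ rounds are necessary for *every* reporting structure, even a known one (Theorem 2). Knowing the structure is therefore worth only logarithmic factors. We also show that the coefficient $1$ on $\sigma(f)$ is optimal (Proposition 1).

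Finally, we consider a learner who posts only deterministic classifiers and never sees the true feature of an agent who misreports. This covers arbitrary unknown manipulation costs. Such a learner reaches the same benchmark in $\tilde O(\alpha^3/\varepsilon^8)$ rounds (Theorem 3). With agent-specific reports, deterministic classifiers can require $\Omega(1/\varepsilon^3)$ rounds even when $\alpha=1$ (Proposition 2).

**Related work.** Reporting structures come from mechanism design with partial verification (Green & Laffont, 1986), and are closely related to strategic classification with costs (Hardt et al., 2016). The nearest result to ours is Theorem 4 of Zhang & Conitzer (2021), which we discuss in Section 4.2. Our general benchmark, the loss of $f$ plus $\sigma(f)$, is the strategic loss of Lechner & Urner (2022).

Unknown structures from a given class are studied by Lechner & Urner (2022), Lechner et al. (2023), Cohen et al. (2024) and Ahmadi et al. (2024). For example, Cohen et al. assume a VC class and a finite class of graphs of out-degree $k$, and their agnostic guarantee loses a factor of $k$. Shao et al. (2023) allow agent-specific manipulations and a finite hypothesis class $\mathcal H$. For general manipulations they prove lower bounds linear in $|\mathcal H|$. Recent work on randomized learners (Hutton et al., 2026) and on definable manipulations (Filmus et al., 2026) also starts from a hypothesis class. Our assumption is incomparable to a degree bound, since $\alpha$ only decreases as positive agents gain more ways to misreport. Best responses to randomized classifiers with costless moves appear in Ahmadi et al. (2023). Attias et al. (2025) observe that agents' movement can compensate for a conservative classifier.

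Several of our tools are known. Lemma 1 combines small dominating sets, as used for feedback graphs (Alon et al., 2017), with sample compression (Littlestone & Warmuth, 1986). Our convex objective is built on the Lovász (1983) extension, and our updates are the Prod rule of Cesa-Bianchi et al. (2007). We also borrow the ideas of trees with few crossings (Chazelle & Welzl, 1989) and of learning at all scales at once (Gaillard & Gerchinovitz, 2015). The main new step is to build such a tree from best responses, with one response per agent and no means of comparing two past agents.

## 2. Preliminaries

### 2.1. Agents and Losses

An *agent* is a triple $(x,R,y)$. It consists of a true feature $x\in\mathcal X$, a set $R\subseteq\mathcal X$ of available reports with $x\in R$, and a label $y\in\{0,1\}$. Agents with $y=1$ are *positive*. Agents are drawn iid from a population $\mathcal D$, and $\pi=\Pr[y=1]$. A fixed reflexive reporting structure $\to$ is the special case $R=\{x':x\to x'\}$. We assume that all events considered are measurable.

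We identify a classifier $f$ with the set of features it accepts. All agents want to be accepted, so the *strategic loss* is

$$\widehat\ell(f)=\Pr[y=1,\ R\cap f=\emptyset]+\Pr[y=0,\ R\cap f\ne\emptyset].$$

**Definition 1** (Manipulation Charge). Let $\sigma(f)=\Pr[y=1,\ x\notin f,\ R\cap f\neq\emptyset]$, and let

$$\ell^\circ(f)=\widehat\ell(f)+\sigma(f)=\Pr[y=1,\ x\notin f]+\Pr[y=0,\ R\cap f\ne\emptyset].$$

We call $f$ *incentive compatible on the population* if $\Pr[x\notin f,\ R\cap f\ne\emptyset]=0$. In that case $\sigma(f)=0$.

**Definition 2** (Independence Number). A set of agents is *independent* if $x_j\notin R_i$ for all distinct members $i,j$. Let $\alpha_T(\mathcal D)$ be the expected size of the largest independent set of positive agents among $T$ draws, or $1$ if this is smaller than $1$. For a fixed structure, $\alpha(\to)$ is the supremum of the sizes of sets of features with no arc between distinct members.

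Under a fixed structure, $\alpha_T(\mathcal D)\le\alpha(\to)$. For another example, suppose each positive agent can move at least anywhere within distance $r$ in some metric. Then $\alpha_T(\mathcal D)$ is at most the $r$-packing number, and the learner need not know the metric or $r$.

### 2.2. Learning from Best Responses

In each round, the learner posts a *ranking*, which is a finite ordered list of features. A fresh agent arrives and reports the first listed feature in her set $R$, if there is one. The learner sees this report, or its absence, together with $x$ and $y$. She never sees $R$ and never meets the agent again.

A ranking is simply a randomized classifier. Accept the listed features with strictly decreasing positive probabilities, and reject all others. An agent who maximizes her acceptance probability must then respond as described. As in Zhang & Conitzer (2021), true features are visible during training. Section 5 removes both this assumption and the randomization.

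Throughout, $T\ge2$ is the number of rounds, $L=\ln T$ and $\alpha=\alpha_T(\mathcal D)$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides polylogarithmic factors. Omitted proofs are in Appendix A.

## 3. Learning from Landmarks

### 3.1. How Memorization Fails

Without a hypothesis class, a natural attempt is to accept exactly the features of the positive training agents. A fresh agent is then accepted if she can imitate one of them. But suppose that one percent of the positive agents have a feature that everyone can report. Memorization soon accepts everyone, and unmodified samples do not show which feature is responsible. The learner must select a subset of the memorized features, using the responses of later agents.

### 3.2. A Convex Surrogate

Draw $n\le T$ agents, and let $A$ be the set of positive ones. We call them *landmarks*. For $S\subseteq A$ and $b\in\{0,1\}$, let

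$$\operatorname{cov}_b(S)=\Pr[\,y=b,\ x_s\in R\text{ for some }s\in S\,],\qquad \Delta=\max_{S\subseteq A}\Big(\frac{|S|}{n}-\operatorname{cov}_1(S)\Big).$$

The first lemma says that every set of landmarks attracts nearly its share of fresh positive agents.

**Lemma 1.** $\mathbb E\Delta=O(L\sqrt{\alpha/n})$.

We can therefore replace the probability of accepting a positive agent by a linear function. For a score vector $z\in\mathbb R^A$, define

$$F_b(z)=\mathbb E\Big[\mathbf 1[y=b]\max\big(\{0\}\cup\{z(s):s\in A,\ x_s\in R\}\big)\Big]-\frac1n\sum_{s\in A}\min\{z(s),1\},$$

where the expectation is over a fresh agent. Let $h_{z,\vartheta}=\{x_s:z(s)>\vartheta\}$.

**Lemma 2.** *Let $\vartheta$ be uniform on $[0,1)$. For every $z$ and every classifier $f$:*

1. $F_1(z)\ge-\Delta$.
2. $\mathbb E_\vartheta\,\widehat\ell(h_{z,\vartheta})\le\pi+F_0(z)+\Delta$.
3. *The vector $u(s)=\mathbf 1[x_s\in f]$ satisfies $\pi+\mathbb E_A F_0(u)\le\ell^\circ(f)$.*

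It thus suffices to minimize the convex function $F_0$. When landmarks are ranked by score, an agent's best response gives a stochastic subgradient. Plain gradient descent needs about $n/\varepsilon^2$ rounds, and Lemma 1 calls for $n\approx\alpha/\varepsilon^2$. To reach the optimal rate, we must instead optimize with only polylogarithmically many rounds per landmark.

## 4. Learning at the Optimal Rate

### 4.1. The Landmark Forest

We use levels $A_0,\dots,A_J$ of landmarks, where $A_j$ consists of the positive agents among $n_j=2^j$ draws. A landmark in $A_{j+1}$ has at most one *parent*, namely the landmark in $A_j$ that she reported on arrival. Every landmark counts as her own descendant.

The purpose of this forest is to make good classifiers sparse. We will arrange that an incentive-compatible $f$ separates only $\tilde O(\sqrt{\alpha n_i})$ landmarks of level $i$ from their parents. Learning to correct the subtree of one such landmark costs about $1/\sqrt{n_iT}$ in loss. Each level then contributes $\tilde O(\sqrt{\alpha/T})$.

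One subroutine both builds the forest and uses it. For level $j$, let $V=\{*\}\cup A_0\cup\dots\cup A_j$. Define the following.

- For a landmark $v\in A_i$, let $\phi_v\in\{0,1\}^{A_j}$ indicate her descendants in $A_j$, and let $n_v=n_i$.
- Let $\phi_*$ be the all-ones vector, and let $n_*=1$.
- For $u\in\mathbb R^{A_j}$, write $\bar u=\frac1{n_j}\sum_s u(s)$, and set $u(\bot)=0$.

**Algorithm 1:** $\mathrm{Score}(j,b,N)$

1. For each $v\in V$, set $\eta_v=\sqrt{Ln_v/N}$. Initialize weights $q_v(e)=T^{-2}$ for $e\in\{-2,-1,1\}$, and $q_v(0)=1-3T^{-2}$.
2. For $t=1,\dots,N$:
   - Let $c_{t,v}=\sum_e e\,q_v(e)/\sum_e q_v(e)$ and $z_t=\sum_v c_{t,v}\phi_v$.
   - Post the features of the landmarks in $A_j$ with positive score, in decreasing order of $z_t$. List repeated features only once.
   - If the agent has label $b$ and reports a listed feature, let $s_t$ be a highest-scoring landmark with that feature. Otherwise let $s_t=\bot$.
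   - Let $g_t(s)=\mathbf 1[s=s_t]-\mathbf 1[z_t(s)<1]/n_j$.
   - Multiply each $q_v(e)$ by $1-\eta_v e\langle g_t,\phi_v\rangle$.

**Lemma 3** (Sparse Regret). *Fix levels $0,\dots,j$, and let $64Ln_j\le N\le T$. Suppose $u=\sum_v e_v\phi_v$ lies in $[0,1]^{A_j}$, with all $e_v\in\{-1,0,1\}$. Then*

$$\frac1N\sum_t\mathbb E F_b(z_t)\le\frac1N\sum_t\mathbb E\,u(s_t)-\bar u+4\sum_{v:e_v\ne0}\eta_v\Big(\bar\phi_v+\frac1{n_v}\Big)+\frac1N .$$

With $b=0$, the subroutine minimizes $F_0$. With $b=1$, it tries to minimize $F_1$, which by Lemma 2 never falls below $-\Delta$. Low regret then forces positive agents to report into $f$ about as often as they truly belong to $f$. If $f$ is incentive compatible, nobody outside $f$ reports into it. So few agents inside $f$ report outside it, and the next level is sparse as well.

**Algorithm 2:** Learning with $T$ rounds

1. Let $H=\lceil2^{16}L^3\rceil$. Let $J\ge0$ be the largest integer with $H2^J\le T/3$, and return $\emptyset$ if there is none. Let $N=\lfloor T/(3J+3)\rfloor$.
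2. Observe one agent. Put her in $A_0$, with no parent, if she is positive.
3. For $j=0,\dots,J-1$, run $\mathrm{Score}(j,1,Hn_j)$. Choose $n_{j+1}$ of its rounds uniformly at random. The positive agents of these rounds form $A_{j+1}$. The agent of round $t$ has parent $s_t$, or no parent if $s_t=\bot$.
4. For $j=0,\dots,J$, run $\mathrm{Score}(j,0,N)$. Let $h_j=h_{z_t,\vartheta}$ for a uniformly random round $t$ and a uniform $\vartheta\in[0,1)$.
5. Post each $h_j$, in any order, for $N$ rounds. Return one with the smallest empirical strategic loss.

Keeping only a small fraction of the agents in Step 3 prevents errors from compounding across levels.

To state this precisely, fix a classifier $f$ and write $\sigma=\sigma(f)$. Let $e_v=\mathbf 1[x_v\in f]-\mathbf 1[x_{\mathrm{parent}(v)}\in f]$, where the second term is $0$ if $v$ has no parent. Let $B_i=\{v\in A_i:e_v\ne0\}$, and define

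$$W_i^j=\frac1{n_j}\,\mathbb E\,\#\{s\in A_j: s\text{ descends from a member of }B_i\}\qquad(i\le j).$$

The rounds in Step 3 are chosen independently of the agents, so Lemma 1 applies to each level. Write $\Delta_j$ for the value of $\Delta$ at level $j$. Fix a universal constant $C$ such that

$$\delta_j:=CL\sqrt{\alpha/n_j}\ \ge\ \mathbb E\Delta_j+2/\sqrt{n_j}.$$

**Lemma 4** (Few Crossings). *For all $0\le i\le j\le J$, we have $W_i^j\le8\sigma+16\delta_i$.*

### 4.2. Sample Complexity

**Theorem 1** (Learning under Arbitrary Unknown Manipulation). *In the model of Section 2.2, Algorithm 2 uses at most $T$ rounds and $O(T^2)$ arithmetic operations and comparisons. It returns a finite set $h$ such that, for every population $\mathcal D$ and every classifier $f$,*

$$\mathbb E\,\widehat\ell(h)\le\widehat\ell(f)+\sigma(f)+O\Big(\sqrt{\frac\alpha T}\,\log^3T+\sqrt{\sigma(f)}\Big(\frac\alpha T\Big)^{1/4}\log T\Big).$$

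The first error term is optimal up to logarithmic factors for each structure separately.

**Theorem 2** (Lower Bound for Every Structure). *Fix a reporting structure with $\alpha(\to)\ge d$, and a $T$-round learner that may know $\to$. There are a population reporting according to $\to$ and a classifier $f$, incentive compatible on that population, such that*

$$\mathbb E\,\widehat\ell(h)\ge\widehat\ell(f)+\tfrac1{16}\min\{1,\sqrt{d/T}\}.$$

**Corollary 1.** *Fix a reporting structure and $\varepsilon<1/16$. In the model of Section 2.2, consider coming within expected loss $\varepsilon$ of every classifier that is incentive compatible on the population. In the worst case over populations, this takes $\tilde\Theta(\alpha(\to)/\varepsilon^2)$ rounds, whether or not $\to$ is known. It is impossible if $\alpha(\to)=\infty$.*

Zhang & Conitzer (2021) compete with classifiers that are incentive compatible at every feature, including features that never occur. Their intrinsic VC dimension is the independence number of the transitive closure of $\to$. It equals $\alpha(\to)$ for transitive structures and can be much smaller otherwise. Our benchmark is correspondingly stronger. For instance, if agents can move a fixed distance in a cube, only the constant classifiers are incentive compatible at every feature. Theorem 1 still approaches $\inf_f\ell^\circ(f)$ over all classifiers.

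The output $h$ is generally not incentive compatible: agents are accepted by imitating a landmark. Also, we do not know whether the second error term in Theorem 1 is necessary. The charge $\sigma(f)$ itself is necessary in full, as Appendix B shows.

**Proposition 1.** *For every $T$ and $\xi>0$, there is a family of structures with $\alpha(\to)=1$ and the following property. For every $T$-round learner, some structure in the family has a population and a classifier $f$ with $\widehat\ell(f)=0$, $\sigma(f)=1/2$ and $\mathbb E\,\widehat\ell(h)\ge1/2-\xi$.*

## 5. Deterministic Classifiers and Manipulation Costs

Now suppose the learner posts deterministic classifiers. An agent who can be accepted makes an arbitrary accepted report, and any other agent reports her true feature. The learner sees only the report and the label. This covers arbitrary agent-specific costs: let $R$ consist of the reports that cost less than acceptance is worth, and let the agent choose the cheapest accepted one.

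**Theorem 3.** *In this model, there is a polynomial-time learner, with $T$ as its only input, such that for every population and every classifier $f$,*

$$\mathbb E\,\widehat\ell(h)\le\widehat\ell(f)+\sigma(f)+O\big((\alpha^3/T)^{1/8}\log T\big).$$

The algorithm is in Appendix C. We do not claim that these exponents are optimal, but some slowdown is unavoidable.

**Proposition 2.** *Consider any $T$-round learner that posts deterministic classifiers, even one that sees true features. There are a tie-breaking rule, a population with agent-specific reports and $\alpha_T(\mathcal D)=1$, and a classifier $f$ with $\sigma(f)=0$, such that $\mathbb E\,\widehat\ell(h)\ge\widehat\ell(f)+\Omega(T^{-1/3})$.*

## Broader Impact

Our methods let an institution account for manipulation without modeling it, which removes one source of misspecification. They also carry risks. The learned rule rewards imitation, so it may disadvantage people who do not act strategically. It publishes features of training agents, and training exposes people to experimental rules.

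## A. Omitted Proofs

*Proof of Lemma 1.* Draw an arc from landmark $i$ to landmark $j$ when $x_j\in R_i$. Every vertex has a loop. Let $a$ be the size of the largest independent set of landmarks. Since $n\le T$, we have $\mathbb Ea\le\alpha$.

By Turán's theorem, among any $p\ge1$ landmarks at least $p(p/a-1)/2$ pairs of distinct vertices are joined by an arc. Counting loops, some vertex therefore receives arcs from at least $p/(2a)$ of them. Given a nonempty $S\subseteq A$, repeatedly choose such a vertex among the remaining members of $S$, and delete its in-neighbors. This gives a set $K\subseteq S$ to which every member of $S$ has an arc, with

$$|K|\le1+2a\ln n\le4a\ln(2n).$$

Next fix any set $K$ of $k\ge1$ indices among the $n$ draws, and condition on these agents. Each other agent independently is positive and can report a feature of $K$ with probability $\operatorname{cov}_1(K)$. Let $Z_K$ count the agents for whom this happens. By Hoeffding's inequality, for $\xi\ge0$,

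$$\Pr\Big[\frac{Z_K}n>\operatorname{cov}_1(K)+\sqrt{\frac{k\ln(2n)+\xi}{2n}}\Big]\le(2n)^{-k}e^{-\xi}.$$

There are at most $n^k$ sets of size $k$. So with probability at least $1-e^{-\xi}$, this event occurs for no $K$.

For the set $K$ constructed from $S$, we have $|S|\le|K|+Z_K$ and $\operatorname{cov}_1(K)\le\operatorname{cov}_1(S)$. Also $|K|/n\le\sqrt{|K|/n}$. Hence, with probability at least $1-e^{-\xi}$,

$$\Delta\le O\big(\ln(2n)\sqrt{a/n}\big)+\sqrt{\xi/(2n)}.$$

Integrating over $\xi$ and applying Jensen's inequality to $a$ proves the lemma. □

*Proof of Lemma 2.* Let $S_\vartheta=\{s:z(s)>\vartheta\}$. For any real $r$, we have $\min\{r,1\}\le\Pr[r>\vartheta]\le\max\{r,0\}$. Apply the right inequality to the largest score available to the agent, and the left inequality to each $z(s)$. This gives

$$\mathbb E_\vartheta\big[\operatorname{cov}_b(S_\vartheta)-|S_\vartheta|/n\big]\le F_b(z).$$

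For $b=1$, the left side is at least $-\Delta$, which proves the first claim. The second follows from

$$\widehat\ell(h_{z,\vartheta})=\pi-\operatorname{cov}_1(S_\vartheta)+\operatorname{cov}_0(S_\vartheta)\le\pi+\Delta-|S_\vartheta|/n+\operatorname{cov}_0(S_\vartheta).$$

For the third, the first term of $F_0(u)$ is at most $\Pr[y=0,R\cap f\ne\emptyset]$, and $\mathbb E_A\frac1n\sum_su(s)=\Pr[y=1,x\in f]$. □

*Proof of Lemma 3.* We first bound the regret of one coordinate $v$, dropping the subscript. Let $\gamma_t=\langle g_t,\phi\rangle$. Then $\gamma_t=a_t-b_t$, where $a_t=\phi(s_t)\in\{0,1\}$ and $0\le b_t\le\bar\phi\le1$. The assumption on $N$ gives $\eta\le1/8$.

In round $t$, the total weight is multiplied by $1-\eta c_t\gamma_t\le e^{-\eta c_t\gamma_t}$. Compare the final total weight with the final weight of a single $e\in\{-2,-1,0,1\}$. Using $\ln(1-r)\ge-r-r^2$ for $|r|\le1/2$, we get

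$$\sum_tc_t\gamma_t\le e\sum_t\gamma_t+\eta e^2\sum_t\gamma_t^2+\frac1\eta\ln\frac1{q^{\rm init}(e)}.\tag{1}$$

For $e=0$, the right side is at most $6T^{-2}/\eta\le6T^{-3/2}$. Since $|V|\le2n_j\le T$, all coordinates with $e_v=0$ together contribute regret at most $1$.

For $e=\pm1$, we claim that

$$\sum_t(c_t-e)\gamma_t\le4\eta N\bar\phi+2L/\eta.\tag{2}$$

Let $P=\sum_ta_t$ and $Q=\sum_tb_t\le N\bar\phi$, so that $\sum_t\gamma_t^2\le P+Q$. If $P\le3N\bar\phi$, then (2) is immediate from (1). Otherwise $P\ge3Q$, and

$$\sum_t\gamma_t=P-Q\ge\frac{P+Q}2\ge4\eta\sum_t\gamma_t^2\ge0 .$$

Applying (1) with $-2$ in place of $e$ then gives

$$\sum_tc_t\gamma_t\le-\sum_t\gamma_t+2L/\eta\le e\sum_t\gamma_t+2L/\eta .$$

This proves (2). Since $L/(\eta_vN)=\eta_v/n_v$, summing over the coordinates yields

$$\frac1N\sum_t\langle g_t,z_t-u\rangle\le4\sum_{v:e_v\ne0}\eta_v\Big(\bar\phi_v+\frac1{n_v}\Big)+\frac1N.\tag{3}$$

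Because $u(s)\le1$, we have $u(s)-\min\{z_t(s),1\}\le-\mathbf 1[z_t(s)<1]\,(z_t(s)-u(s))$. Therefore

$$\Big(z_t(s_t)-\frac1{n_j}\sum_s\min\{z_t(s),1\}\Big)-\big(u(s_t)-\bar u\big)\le\langle g_t,z_t-u\rangle.$$

The agent is fresh and picks her highest-scoring available landmark of positive score. So the first bracket has conditional expectation $F_b(z_t)$ given the past. Averaging over $t$ and using (3) completes the proof. □

*Proof of Lemma 4.* Let $\theta=4\sqrt{L/H}$. Since $J+1\le1.5L$, we have $\theta\le1/(32(J+1))$.

Consider the run $\mathrm{Score}(j,1,Hn_j)$, and write $\operatorname{avg}$ for the average over its rounds. In this run, $4\eta_v=\theta\,2^{(i-j)/2}$ for $v\in A_i$. In Lemma 3, the coordinates in $B_i$ thus contribute, in expectation,

$$\rho_i^j:=\theta\,2^{(i-j)/2}\,(W_i^j+W_i^i).$$

The coordinate $*$ and the term $1/(Hn_j)$ each contribute at most $1/\sqrt{n_j}$. By Lemma 2, the left side of Lemma 3 is at least $-\Delta_j$. We apply Lemma 3 to two comparators, both determined by levels $0,\dots,j$, and then take expectations over these levels.

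*First comparator.* Fix $i\le j$, and let $u=\phi_*-\sum_{v\in B_i}\phi_v$. Landmarks of the same level have disjoint descendants, so $u\in\{0,1\}^{A_j}$. We have $\mathbb E\bar u=\pi-W_i^j$.

The retained rounds are chosen uniformly, so $\mathbb E\operatorname{avg}\sum_{v\in B_i}\phi_v(s_t)=W_i^{j+1}$. Also $s_t\ne\bot$ only when the agent is positive. Thus $\mathbb E\operatorname{avg}u(s_t)\le\pi-W_i^{j+1}$, and Lemma 3 gives

$$W_i^{j+1}\le W_i^j+\delta_j+\rho_i^j.\tag{4}$$

*Second comparator.* Let $u(s)=\mathbf 1[x_s\in f]$. Telescoping along the ancestors of $s$ shows that $u=\sum_{i\le j}\sum_{v\in B_i}e_v\phi_v$. We have $\mathbb E\bar u=\Pr[y=1,x\in f]$. Let $I_t=\mathbf 1[y_t=1,x_t\in f]$, which has the same expectation. Lemma 3 gives

$$\mathbb E\operatorname{avg}\big(I_t-u(s_t)\big)\le\delta_j+\sum_{i\le j}\rho_i^j.$$

Now

$$|I_t-u(s_t)|=I_t-u(s_t)+2\cdot\mathbf 1[I_t=0,\ u(s_t)=1].$$

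The last event implies that the agent is positive, lies outside $f$ and can report into $f$. Its probability is at most $\sigma$. A retained round contributes a member of $B_{j+1}$ exactly when $I_t\ne u(s_t)$. Hence

$$W_{j+1}^{j+1}\le2\sigma+\delta_j+\sum_{i\le j}\rho_i^j.\tag{5}$$

*Solving the recursion.* Let $M_i=\max_{i\le j\le J}W_i^j\le1$. Sum (4) over $j$, using $\sum_{r\ge0}2^{-r/2}\le4$. This gives $M_i\le W_i^i+4\delta_i+8\theta M_i$, and so

$$M_i\le2W_i^i+8\delta_i.\tag{6}$$

We show by induction that $M_i\le8\sigma+16\delta_i$. This holds for $i=0$ because $\delta_0\ge1$. Suppose it holds for all $i\le j$. Since $2^{(i-j)/2}\delta_i=\delta_j$,

$$\sum_{i\le j}2^{(i-j)/2}(W_i^j+W_i^i)\le64\sigma+32(j+1)\delta_j.\tag{7}$$

By the bound on $\theta$, it follows that $\sum_{i\le j}\rho_i^j\le2\sigma+\delta_j$. Then (5) gives $W_{j+1}^{j+1}\le4\sigma+2\delta_j\le4\sigma+3\delta_{j+1}$. Finally, (6) gives $M_{j+1}\le8\sigma+14\delta_{j+1}$. □

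*Proof of Theorem 1.* If $J$ does not exist, the error term is $\Omega(1)$ and the claim is trivial. Otherwise, Steps 2–3, Step 4 and Step 5 each use at most $T/3$ rounds. A round requires two passes over the forest and one sort, which take $O(n_J\log T)=O(T)$ operations. We also have $N=\Omega(T/L)$, $N\ge64Ln_J$ and $n_J=\Omega(T/L^3)$.

Fix $j$, and apply Lemma 3 to $\mathrm{Score}(j,0,N)$ with $u(s)=\mathbf 1[x_s\in f]$. The report $s_t$ is available to the agent and $u\ge0$, so $\mathbb E\,u(s_t)-\bar u\le F_0(u)$. Lemma 2 and inequality (7), which now holds for every $j\le J$, give

$$\begin{aligned}\mathbb E\,\widehat\ell(h_j)&\le\ell^\circ(f)+\delta_j+4\sqrt{Ln_j/N}\,\big(64\sigma+32(j+1)\delta_j\big)\\&\le\ell^\circ(f)+O\Big(L\sqrt{\alpha/n_j}+L\sigma\sqrt{n_j/T}+L^3\sqrt{\alpha/T}\Big).\end{aligned}$$

Let $n^\star=\min\{n_J,\sqrt{\alpha T}/\sigma\}\ge1$, where the second term is infinite if $\sigma=0$. Choose $j$ with $n^\star/2<n_j\le n^\star$. Then

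$$\sigma\sqrt{n_j/T}\le\sqrt\sigma\,(\alpha/T)^{1/4},\qquad\sqrt{\alpha/n_j}=O\big(L^{3/2}\sqrt{\alpha/T}+\sqrt\sigma\,(\alpha/T)^{1/4}\big).$$

So this $h_j$ satisfies the claimed bound.

Posting $h_j$ reveals whether $R$ meets $h_j$. Step 5 therefore estimates each $\widehat\ell(h_j)$ from $N$ independent observations. By Hoeffding's maximal inequality, the selection adds $O(\sqrt{\ln(2J+2)/N})=O(L/\sqrt T)$ to the expected loss. □

*Proof of Theorem 2.* Let $I$ be a set of $d$ features with no arc between distinct members, and let $\gamma=\frac18\min\{1,\sqrt{d/T}\}$. Draw $\beta\in\{\pm1\}^I$ uniformly. Let $x$ be uniform on $I$, with $\Pr[y=1\mid x]=1/2+\gamma\beta_x$.

The classifier $f=\{x\in I:\beta_x=1\}$ is incentive compatible on this population. Any output $h$ has excess loss $2\gamma/d$ times the number of $x\in I$ whose outcome under $h$ differs from their outcome under $f$.

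Given $\to$, the interaction can be simulated from $T$ iid pairs $(x,y)$. Flipping one $\beta_x$ changes their law by KL divergence at most $18\gamma^2T/d<1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. Each $x$ thus receives the wrong outcome with probability at least $1/4$. The expected excess loss, averaged over $\beta$, is at least $\gamma/2$. □

Corollary 1 follows from Theorems 1 and 2, since $\alpha_T(\mathcal D)\le\alpha(\to)$.

## B. Useful Examples

**The charge for manipulation (Proposition 1).** Let $\mathcal X=\{x_0,x_1\}\cup[K]$, and choose $r\in[K]$ uniformly. Allow every report except $x_0\to r$. Then $\alpha(\to)=1$. Half of the agents are negative with feature $x_0$, and half are positive with feature $x_1$.

The classifier $f=\{r\}$ has $\widehat\ell(f)=0$ and $\sigma(f)=1/2$. Every other classifier treats both kinds of agent alike and has loss $1/2$.

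Until the learner ranks $r$ first, the interaction coincides with one in which all reports are allowed. That interaction is independent of $r$, and at most $T$ features are ranked first in it. So the learner outputs $\{r\}$ with probability at most $(T+1)/K$. Taking $K$ large proves the proposition. □

**Deterministic classifiers (Proposition 2).** We adapt the posted-price construction of Kleinberg & Leighton (2003). Let $K=\Theta(T^{1/3})$ be a multiple of $4$ with $K\ge8$ and $K^3\ge16T$. Let $\mathcal X=\{0,\dots,K\}$.

Half of the agents are positive, with $x$ uniform on $[K]$ and $R=\{1,\dots,x\}$. Thus $\alpha_T(\mathcal D)=1$. The rest are negative, with $x=0$ and $R=\{0,\dots,r\}$. Under $\mathcal D_0$, the value $r$ is uniform on $[K]$. For $K/4<i\le3K/4$, obtain $\mathcal D_i$ by moving mass $1/(2K)$ in the law of $r$ from $i$ to $i-1$. Agents make the smallest accepted report available to them.

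A classifier whose smallest element is $k\ge1$ has loss $\frac{k-1}{2K}+\frac12\Pr[r\ge k]$. Under $\mathcal D_i$, this equals $\frac12-\frac1{4K}$ if $k=i$, and $\frac12$ otherwise. The empty classifier and all classifiers containing $0$ have loss at least $\frac12$. The classifier $f=\{i,\dots,K\}$ attains the smaller loss and has $\sigma(f)=0$.

The feedback in a round has the same law under $\mathcal D_0$ and $\mathcal D_i$ unless the posted classifier has smallest element $i$. In that case, the laws differ only in a Bernoulli parameter that moves by $1/(2K)$ within $[1/4,3/4]$. Their KL divergence is then at most $1/K^2$.

Under $\mathcal D_0$, the expected number of such rounds, averaged over the $K/2$ values of $i$, is at most $2T/K$. By the chain rule and Pinsker's inequality, the average probability under $\mathcal D_i$ that the output has smallest element $i$ is at most $2/K+\sqrt{T/K^3}\le1/2$. For some $i$, the expected excess loss is therefore at least $1/(8K)$. □

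## C. Algorithm for Deterministic Classifiers

We estimate subgradients of $F_0$ from acceptance outcomes alone, as in bandit submodular minimization (Hazan & Kale, 2012).

**Algorithm 3:** Deterministic learning with parameters $n$ and $N$

1. Post $\emptyset$ for $n$ rounds. All reports are truthful, and the positive agents form $A$. Let $p=|A|$, and return $\emptyset$ if $p=0$. Set $z_1=0\in[0,1]^A$.
2. For $t=1,\dots,N$:
   - Order the landmarks as $s_1,\dots,s_p$ by decreasing $z_t$, and let $S_i=\{s_1,\dots,s_i\}$.
   - Draw $i\in[p]$ uniformly. Post the features of $S_i$ for one round and those of $S_{i-1}$ for one round. Let $b,b'\in\{0,1\}$ indicate whether a negative agent was accepted in the respective round.
   - Let $\hat g_t(s)=p(b-b')\mathbf 1[s=s_i]-1/n$. Let $z_{t+1}$ be the projection of $z_t-\hat g_t/(2\sqrt{nN})$ onto $[0,1]^A$.
3. Return $h_{z_t,\vartheta}$ for uniformly random $t\in[N]$ and $\vartheta\in[0,1)$.

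*Proof of Theorem 3.* Given $z_t$, the mean of $\hat g_t$ is the vector $g$ with

$$g(s_i)=\operatorname{cov}_0(S_i)-\operatorname{cov}_0(S_{i-1})-1/n.$$

The difference of coverages is the probability that an agent is negative and her first available landmark is $s_i$. Hence $\langle g,z_t\rangle=F_0(z_t)$, and $\langle g,u\rangle\le F_0(u)$ for every $u\in[0,1]^A$.

We have $\|\hat g_t\|_2\le2n$ and $\|u\|_2^2\le n$. Projected gradient descent from $0$ with step $\eta$ has regret at most $\|u\|_2^2/(2\eta)+\frac\eta2\sum_t\|\hat g_t\|_2^2$ (Zinkevich, 2003). Therefore

$$\frac1N\sum_t\mathbb EF_0(z_t)\le F_0(u)+2\sqrt{n^3/N}.$$

Take $u(s)=\mathbf 1[x_s\in f]$. By Lemmas 1 and 2, the output has expected loss at most

$$\ell^\circ(f)+O\big(L\sqrt{\alpha/n}+\sqrt{n^3/N}\big).$$

We may assume that $T$ exceeds a large constant. Run Algorithm 3 for every power of two $n\le\sqrt T$, with $N=\Theta(T/L)$ chosen so that these runs use at most $T/2$ rounds in total. Use the remaining rounds to select among the outputs as in Step 5 of Algorithm 2, at an additional cost of $O(L/\sqrt T)$.

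Since $1\le\alpha\le T$, one of these values of $n$ is within a factor of two of $(\alpha T)^{1/4}$. For that value, the error is $O\big(L(\alpha^3/T)^{1/8}\big)$. □
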